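# Lossless abstraction of card games against coalitions

Claude

*Autonomous unpublished manuscript*

A lossless abstraction shrinks a multi-player game so that the Nash equilibria of the small game remain equilibria of the original. We ask how far this guarantee extends from single deviators to coalitions. We study a seemingly harmless abstraction: deleting the suits of a uniformly shuffled deck, in a game with observable actions whose payoffs depend only on ranks. The deletion is lossless against coalitions of two if no public card is dealt after private cards, and an example shows that this condition is needed. Against coalitions of three it can lose essentially everything. For every small $\varepsilon>0$ we construct a four-player game with ordered signals and payoffs in $[0,1]$. In the abstracted game, every maxmin strategy of the fourth player guarantees at least $1-\varepsilon$. In the original game each of these strategies guarantees at most $\varepsilon$, although $1-2\varepsilon$ was available. For fixed $\varepsilon$, the gap persists when the colluders share randomness and may talk for a number of turns that is a fixed power of the deck size. The payoffs are purpose-built and are not those of poker. The proof rests on a three-party communication problem with $m$ coordinates that takes seven bits with suits and $\Omega(\sqrt m/\log m)$ bits without them.

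Additional Key Words and Phrases: Automated abstraction, collusion, communication complexity, games with ordered signals, team games

## 1. INTRODUCTION

With two players and opposed interests, an equilibrium strategy is safe: it earns the value of the game whatever the opponent does. With more players, Nash equilibrium protects only against one deviator at a time. A player who wants a guarantee must evaluate her strategy against all opponents acting together. The same computation underlies maxmin strategies and the solution of team games [von Stengel and Koller 1997].

Large games are usually abstracted before they are solved. Gilpin and Sandholm [2007] introduced *games with ordered signals* and an algorithm, *GameShrink*, that merges signals heading isomorphic subtrees of the signal tree. Their main theorem is stated for any number of players and concerns Nash equilibria. In their Section 5 they also propose measuring the worst-case performance of a strategy in an $n$-person game by holding that one strategy fixed. It would be valuable to carry out this measurement in the abstracted game, and to compute maxmin strategies there.

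One might expect this to be sound at least when the merged cards are exact copies of one another. If payoffs ignore suits, a suit tells its holder nothing about anyone's ranks. Suits then appear to offer a coalition at most some shared randomness, and shared randomness is useless against a fixed strategy. We show that this reasoning is wrong, and that the error can be as large as the range of the payoffs.

### 1.1 Our approach

We work with games with ordered signals in which the deck is uniformly shuffled and payoffs depend only on ranks and actions (Section 2). The abstraction deletes the suits. Two colluders can manufacture consistent suits for themselves, provided no public card follows the private cards (Section 3). Three cannot. If a rank has two cards, then whichever two players receive them see opposite suits, and no three bits fixed in advance are pairwise opposite.

This obstruction alone is weak, because actions are observable and the colluders could try to repair the inconsistency by signalling. Our main technical step is to show that the repair can be very expensive (Section 4). With suits, each player can mask a real number with a random sign that cancels against the sign of an *unknown* partner. Many small discrepancies then add up like a random walk. Without suits they add up essentially linearly, which we prove by a norm inequality that tensorizes. We then embed this communication problem in an ordinary uniform deal (Section 5). The result is the following.

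**Theorem 5.1 (informal).** *Fix an even number of suits. For every small $\varepsilon$ and every large $c$ there is a four-player constant-sum game with ordered signals, payoffs in $[0,1]$ that ignore suits, a deck of size polynomial in $c/\varepsilon$, and $c$ turns of free talk, with the following property. Every maxmin strategy of player 4 in the suitless game guarantees at least $1-\varepsilon$ there and at most $\varepsilon$ in the original game, in which she could guarantee $1-2\varepsilon$.*

### 1.2 Applications

Any method that analyzes collusion, safety or team play after merging equivalent cards relies on a coalitional form of losslessness. For deleting irrelevant suits, our results say up to which coalition size that reliance is justified for all betting trees and payoffs.

| Coalition size | No public card after private cards | Public cards at any time |
|---|---|---|
| 1 | lossless | lossless |
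| 2 | lossless | can be lossy |
| 3 | loss can approach the whole payoff range | loss can approach the whole payoff range |

Nothing here contradicts the equilibrium theorem of Gilpin and Sandholm, and our proofs do not use it.

## 2. CARD GAMES WITH IRRELEVANT SUITS

A game with ordered signals proceeds in finitely many rounds. Each round begins by dealing, without replacement, some public cards and then equally many private cards to each player. The players then move on a finite tree. All actions are observed, and the legal actions do not depend on the cards. Each player's utility must be weakly increasing in her own hand, under some common ordering of hands, when everything else is fixed.

*Definition 2.1.* A *card game with irrelevant suits* is a game with ordered signals whose deck contains $s$ cards of each rank, one in each suit, whose deal is uniform, and whose utilities depend only on the actions and the ranks. It has *no late public cards* if no public card is dealt in a round after one in which private cards were dealt.

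Our positive results do not use the ordering. In our examples, each player's utility can be written as a function of the actions and the cards outside her hand. The ordering condition then holds with all hands tied. The order in which one round's private cards reach a player is private randomness, and we ignore it in the examples.

### 2.1 The rank filter

The *rank filter* $F$ shows each player only the ranks of the cards she would have seen. The resulting game is $\Gamma_F$. Its strategies are the *suit-blind* strategies of the original game $\Gamma$, with the same expected payoffs.

Exchanging two cards of equal rank preserves all probabilities and payoffs. Such cards therefore head isomorphic subtrees of the signal tree, and $F$ consists of merges of the simplest kind that *GameShrink* is designed to make.

### 2.2 Strategies and worst-case payoffs

Both games have perfect recall, so we may pass between mixed and behavior strategies [Kuhn 1953].

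*Definition 2.2.* The *worst-case payoff* of a strategy $\sigma_i$ is
$$w(\sigma_i)=\min_{\sigma_{-i}}u_i(\sigma_i,\sigma_{-i}).$$
For suit-blind $\sigma_i$, let $w_F(\sigma_i)$ be the same minimum over suit-blind $\sigma_{-i}$. A *maxmin strategy* of $\Gamma$ maximizes $w$, and a maxmin strategy of $\Gamma_F$ maximizes $w_F$.

Both minima are attained at pure profiles. They are therefore unchanged if the opponents share random bits.

## 3. COALITIONS OF ONE OR TWO PLAYERS

THEOREM 3.1. *Let $\Gamma$ be a card game with irrelevant suits and $C$ a set of players. Suppose that $|C|=1$, or that $|C|=2$ and there are no late public cards. For every joint strategy of $C$ there is a mixture of suit-blind joint strategies of $C$ that produces the same distribution of ranks and actions against every suit-blind profile of the other players.*

PROOF. Imagine that the cards of all rounds are drawn in advance. Condition on all their ranks. For each rank, the cards of that rank seen by $C$ then receive distinct suits uniformly at random, independently across ranks.

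Let $C$ draw in advance a uniformly random list of the $s$ suits for each rank. A single player assigns to the successive cards of a rank that she sees the successive entries of its list. Two players proceed as follows.

- The public cards of the rank take the first entries.
- The first player's cards take the following entries.
- The second player's cards take entries from the end of the list, moving backward.

There are no late public cards, so each player can compute her assignments when she needs them. No entry is used twice, since the rank has only $s$ cards.

Given all ranks, the invented suits thus have the same law as the real ones. The members of $C$ run their original strategies on the invented suits. Everyone else's actions depend only on ranks and earlier actions, so the distribution of ranks and actions is unchanged. □

COROLLARY 3.2. *Every Nash equilibrium of $\Gamma_F$ is one of $\Gamma$. If there are no late public cards, then also:*

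*(a) if no pair of players can raise its total payoff by deviating from a profile in $\Gamma_F$, then no pair can do so in $\Gamma$;*

*(b) in a three-player game, $w=w_F$ on suit-blind strategies, and every maxmin strategy of $\Gamma_F$ is one of $\Gamma$.*

PROOF. A mixture cannot do better than its best component. This gives every assertion except the last. For the last, apply the case $|C|=1$ to an arbitrary strategy $\sigma_i$. It yields a suit-blind $\sigma_i'$ with $w_F(\sigma_i')\ge w(\sigma_i)$. Hence $\max w_F\ge\max w$, and a maximizer of $w_F$ maximizes $w$. □

### 3.1 Necessity of the condition on public cards

Hold'em games deal public cards after private ones. The next example shows that two colluders can then profit from suits.

PROPOSITION 3.3. *There is a three-player card game with irrelevant suits, with two private cards per player followed by one public card, in which player 3 has no moves and her worst-case payoff is strictly smaller in $\Gamma$ than in $\Gamma_F$.*

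PROOF. There are two suits, 0 and 1. The ranks are a *key*, a *blank*, and *data* ranks $(i,u,v)$ for $i\in\{1,2\}$ and $u,v\in\{0,1\}$. A deal is *regular* if:

- each player $i\in\{1,2\}$ holds a data card $(i,u_i,v_i)$ together with a key or a blank; and
- the public card is a blank when both hold keys, and is a key otherwise.

Before the public card, players 1 and 2 announce bits $a_1$ and $a_2$, in that order. After it they announce $b_1$ and $b_2$. A player holding a key must announce $b_i=v_i$, and his *output* is $o_i=a_i\oplus u_i$. A player holding a blank must announce $a_i=u_i$, and his output is $o_i=b_i\oplus v_i$.

The pair wins if the deal is regular, these obligations are met, and $o_1\oplus o_2=1$ exactly when at least one of them holds a key. Player 3 receives 0 if they win and 1 otherwise. Players 1 and 2 always receive 0.

With suits, the pair wins every regular deal. Each outputs the suit of his own key if he has one, and otherwise the suit of the public key.

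Suppose that a pure suit-blind profile wins every regular deal. When both hold keys, $o_2=1\oplus o_1$, and $o_2$ depends on player 1's data only through $a_1$. So a key-holding player 1 has $o_1=h(a_1)$ for some function $h$. Since $u_1=a_1\oplus h(a_1)$ takes both values, both values of $a_1$ occur and $h$ is a constant $o$.

Thus a key-holding player 1 always outputs $o$, and his pair $(a_1,b_1)$ takes all four values as his data vary. A key-holding player 2 outputs $1\oplus o$ after either $a_1$, and his $a_2$ takes both values.

The deals in which only player 2 holds a key now force a keyless player 1 to output $o$ after either $a_2$. The deals in which only player 1 holds a key force a keyless player 2 to output $1\oplus o$ after every $(a_1,b_1)$. So the pair loses when neither holds a key, a contradiction. □

## 4. SUITS AS A SUBSTITUTE FOR COMMUNICATION

This section isolates the communication problem behind the main theorem. Three players announce bits in public, and each sees only his own input.

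*Definition 4.1.* Fix $\ell\ge2$ and consider the cycle on the vertices $0,1,\dots,2\ell-1$. Write each edge as $(t,t')$ with $t$ even and $t'$ odd. Let $f=1$ on the edge $(0,2\ell-1)$ and $f=0$ on all others.

A *coordinate* is generated by drawing a uniform edge and an independent uniform *presence pattern*
$$(p_1,p_2,p_3)\in\{000,\,110,\,101,\,011\}.$$
Players 1, 2 and 3 have the *views* $t$, $t'$ and $t$, respectively, except that a player with $p_i=0$ has the view $\bot$. Let $\mu$ be the law of the triple of views, and call the triples in its support *valid*. The *bit* of the coordinate is $fp_2$, which is determined by the triple.

In the *chain problem*, the players receive their views of $k$ groups of $m$ independent coordinates. They must announce, for each group $g$, the parity $Y_g$ of its bits.

The players have *signs* if, in every coordinate where two of them are present, those two also receive opposite elements of $\{+1,-1\}$. The orientation is uniform and independent of everything else.

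Signs model the suits of a rank that is split between two players. Throughout, put
$$\beta=\exp\left(-\frac{m}{960\,\ell\,(1+\ln 2\ell)}\right).$$

THEOREM 4.2. *(a) With signs, there is a protocol in which players 1 and 2 announce $3k$ bits each and player 3 announces the answers. On every input of valid triples it errs with probability at most $16km/\ell^2$.*

*(b) Without signs, every protocol that announces at most $b$ bits, including the answers, succeeds with probability at most $2^{-k}+2^b\beta$. This holds even with shared randomness.*

For $k=1$ and $m=\lfloor\ell^2/100\rfloor$, seven bits give success probability $0.84$ with signs. Success probability $2/3$ without signs needs $\Omega(\sqrt m/\log m)$ bits.

This is tight for the chain problem up to logarithmic factors. Player 2 can list the coordinates where he sees $2\ell-1$, of which there are $m/(2\ell)$ on average. Each other player then announces the parity of the number of listed coordinates where he sees 0.

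PROOF OF THEOREM 4.2(a). Fix a group. Player $i$ computes
$$\theta_i=\sum \frac{\text{sign}\cdot\text{view}}{2\ell-1}\pmod 2,$$
summing over the coordinates where he is present. Consider the contribution of one coordinate to $\theta_1+\theta_2+\theta_3$.

- If nobody is present, or players 1 and 3 are present, it is 0.
- If player 2 is present on the edge with $f=1$, it is $\pm1\equiv1$.
- Otherwise it is $\pm1/(2\ell-1)$, with an independent uniform sign.

So $\theta_1+\theta_2+\theta_3\equiv Y_g+E$, where $E$ has mean 0 and variance at most $m/\ell^2$.

Players 1 and 2 round $\theta_1$ and $\theta_2$ to the nearest multiples of $1/4$ and announce them, using three bits each. Player 3 adds $\theta_3$ and announces the nearer of 0 and 1 modulo 2. The rounding errors total at most $1/4$, so he is right whenever $|E|<1/4$. Chebyshev's inequality and a union bound over the groups finish the proof. □

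Part (b) follows from a bound on correlations.

LEMMA 4.3. *Let $v_1,v_2,v_3$ be the players' views of $m$ independent coordinates, and let $Y$ be the parity of their bits. For all functions $A,B,C$ with values in $[-1,1]$,*
$$\big|\,\mathbb E\,(-1)^Y A(v_1)B(v_2)C(v_3)\big|\le\beta .$$

PROOF. For a vector $t$ of vertices and $p\in\{0,1\}^m$, let $t\circ p$ be $t$ with $\bot$ in the positions where $p_j=0$. For $S\in\{0,1\}^m$ put
$$\hat A_t(S)=\mathbb E_p\,A(t\circ p)(-1)^{S\cdot p},$$
with $p$ uniform, and define $\hat B_{t'}$ and $\hat C_t$ likewise.

Fix the $m$ edges, and let $t,t',f$ denote the resulting vectors. The presence vectors $p_1,p_2$ are uniform and independent, $p_3=p_1\oplus p_2$, and $Y=f\cdot p_2$. Expanding $C(t\circ p_3)$ in characters shows that the conditional correlation equals
$$\sum_S\hat A_t(S)\,\hat B_{t'}(S\oplus f)\,\hat C_t(S).$$
We have $\sum_S\hat C_t(S)^2\le1$. By Cauchy–Schwarz, the correlation in the lemma is therefore at most $Q_m(A,B)^{1/2}$, where
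$$Q_m(A,B)=\mathbb E_{\text{edges}}\sum_S\hat A_t(S)^2\,\hat B_{t'}(S\oplus f)^2 .$$

Set
$$\delta=\frac1{8(1+\ln2\ell)},\qquad q=2-\delta,\qquad \lambda=1-\frac{\delta}{60\ell}.$$
A single view equals $\bot$ with probability $1/2$ and equals each of $\ell$ vertices with probability $1/(2\ell)$. Let $\|A\|=(\mathbb E|A|^{2q})^{1/(2q)}$ under the product of these laws. We prove by induction on $m$ that, for all real-valued $A$ and $B$,
$$Q_m(A,B)\le\lambda^m\|A\|^2\|B\|^2. \tag{1}$$
This suffices, because $\lambda^{m/2}\le\beta$.

The case $m=0$ is an equality. For $m\ge1$, normalize $\|A\|=\|B\|=1$. From now on $(t,t')$ and $f$ refer to the last coordinate only. For $a\in\{0,1\}$ put
$$A_{t,a}=\tfrac12\big(A(\cdot,\bot)+(-1)^aA(\cdot,t)\big),\qquad x_a(t)=\|A_{t,a}\|^2 .$$
Define $B_{t',a}$ and $y_a(t')$ in the same way. Splitting off the last bit of $S$ and applying the induction hypothesis gives
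$$Q_m(A,B)=\mathbb E\sum_aQ_{m-1}(A_{t,a},B_{t',a\oplus f})\le\lambda^{m-1}\,\mathbb E\sum_ax_a(t)\,y_{a\oplus f}(t'). \tag{2}$$
We must show that the last expectation is at most $\lambda$.

For a view $v$ of the last coordinate let $Z(v)=\|A(\cdot,v)\|^2$, so that $\mathbb EZ^q=1$. Let $g(t)=\frac12(Z(\bot)+Z(t))$. Pointwise,
$$|A_{t,0}|^{2q}+|A_{t,1}|^{2q}\le\big(A_{t,0}^2+A_{t,1}^2\big)^q=\Big(\tfrac12A(\cdot,\bot)^2+\tfrac12A(\cdot,t)^2\Big)^q .$$
Taking expectations and using the triangle inequality in $L^q$, we obtain
$$\big(x_0(t)^q+x_1(t)^q\big)^{1/q}\le g(t). \tag{3}$$

The next two claims show that $x(t)=(x_0(t),x_1(t))$ must either lose Euclidean length on average or stay near one of the basis vectors $e_0,e_1$. Expectations over $t$ are uniform on the even vertices.

CLAIM 4.4. $\;1-\mathbb Eg^2\ge\frac18\,\mathbb E(g-1)^2$.

PROOF OF CLAIM 4.4. Let $D=\frac14\mathbb E_t(Z(t)-Z(\bot))^2$. Then
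$$\mathbb Eg^2=\mathbb EZ^2-D,\qquad \operatorname{Var}Z\le\mathbb E(Z-Z(\bot))^2=2D .$$
Since $\mathbb EZ\le1\le(\mathbb EZ^2)^{1/2}$, we have $(1-\mathbb EZ)^2\le\operatorname{Var}Z$. Together with convexity this gives
$$\mathbb E(g-1)^2\le\mathbb E(Z-1)^2\le2\operatorname{Var}Z\le4D. \tag{4}$$

Every view has probability at least $1/(2\ell)$, so $0\le Z\le2\ell$. The function $\psi(z)=z^2-1-\frac2q(z^q-1)$ satisfies $\psi(1)=\psi'(1)=0$. For $0<z\le2\ell$,
$$\psi''(z)=2-2(1-\delta)z^{-\delta}\le2\delta(1+\ln2\ell)=\tfrac14 .$$
Hence $\psi(z)\le(z-1)^2/8$ on $[0,2\ell]$. Taking expectations and using (4) gives $\mathbb EZ^2-1\le D/2$. Thus $1-\mathbb Eg^2\ge D/2$, and (4) proves the claim. □

CLAIM 4.5. *Let $d(t)$ be the Euclidean distance from $x(t)$ to $\{e_0,e_1\}$. Then $1-\mathbb E|x(t)|^2\ge\frac{\delta}{10}\,\mathbb E\,d(t)^2$.*

PROOF OF CLAIM 4.5. Fix $t$. Let $M\ge M'\ge 0$ be the two entries of $x$, and let $e$ be the basis vector of the larger. If $M>0$, then (3) and Bernoulli's inequality give
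$$g^2\ge M^2\big(1+(M'/M)^q\big)^{2/q}\ge M^2+\tfrac2qM'^2\ge|x|^2+\tfrac\delta2M'^2 .$$
The outer inequality also holds if $M=0$. Put $\Delta=g^2-|x|^2\ge\frac\delta2M'^2$. Since $g\ge M$,
$$|x-ge|^2=(g-M)^2+M'^2\le g^2-M^2+M'^2=\Delta+2M'^2\le5\Delta/\delta .$$
Therefore $d^2\le10\Delta/\delta+2(g-1)^2$. By Claim 4.4 and $16\le10/\delta$,
$$\mathbb Ed^2\le\tfrac{10}\delta\big(\mathbb E\Delta+1-\mathbb Eg^2\big)=\tfrac{10}\delta\big(1-\mathbb E|x|^2\big).\qquad\square$$

We can now finish the induction. The same claims hold for $y$, with distances $d(t')$. Let $y^f$ be $y$ with its entries swapped when $f=1$. Both endpoints of a uniform edge are uniform on their sides of the cycle, so
$$\begin{aligned}2\big(1-\mathbb E\langle x,y^f\rangle\big)&=(1-\mathbb E|x|^2)+(1-\mathbb E|y|^2)+\mathbb E|x-y^f|^2\\&\ge\tfrac\delta{10}\,\mathbb E\big[d(t)^2+d(t')^2+|x-y^f|^2\big].\end{aligned}$$

Label each vertex by the index of a basis vector nearest to its $x$ or $y$. The sum of $f$ around the cycle is odd, so on some edge the two labels do not differ by $f$. On that edge
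$$d(t)+|x-y^f|+d(t')\ge|e_0-e_1|=\sqrt2,$$
so the bracket is at least $2/3$. The edge has probability $1/(2\ell)$. Hence $\mathbb E\langle x,y^f\rangle\le1-\delta/(60\ell)=\lambda$. With (2) this proves (1), and the lemma follows. □

PROOF OF THEOREM 4.2(b). By averaging, we may assume that the protocol is deterministic. If $G_1,\dots,G_k$ are its answers, its success probability is
$$2^{-k}\sum_{U\subseteq\{1,\dots,k\}}\mathbb E\,(-1)^{\sum_{g\in U}(G_g+Y_g)}.$$
The empty set contributes $2^{-k}$.

There are at most $2^b$ transcripts. Each fixes the answers, and its indicator is a product $A(v_1)B(v_2)C(v_3)$ of indicators. For $U\ne\emptyset$, choose $g\in U$, condition on all other groups, and apply Lemma 4.3 to each transcript. The expectation for $U$ is then at most $2^b\beta$. □

## 5. COALITIONS OF THREE PLAYERS

A uniform deal does not have the correlations of the chain problem. We obtain them by letting the players point out the parts of a large deck that happen to have been dealt in the right pattern.

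THEOREM 5.1. *Fix an even number $s\ge2$ of suits. Let $0<\varepsilon<1/4$, $k=\lceil\log_2(4/\varepsilon)\rceil$ and $c\ge3k$. There is a four-player constant-sum card game $\Gamma$ with irrelevant suits, no public cards, payoffs in $[0,1]$, and a deck of size polynomial in $c/\varepsilon$, in which players 1, 2 and 3 each have $c$ turns to announce an arbitrary bit. For player 4:*

*(a) every maxmin strategy $\sigma$ of $\Gamma_F$ has $w_F(\sigma)\ge1-\varepsilon$;*

*(b) every such $\sigma$ has $w(\sigma)\le\varepsilon$;*

*(c) some strategy has worst-case payoff at least $1-2\varepsilon$ in $\Gamma$.*

*The bound in (b) is enforced by one pure profile of players 1, 2 and 3 that uses only $3k$ of the turns.*

PROOF. We call players 1, 2 and 3 the *colluders*.

STEP 1: *Parameters.* Put $m=\lfloor\varepsilon\ell^2/(32k)\rfloor$. Choose the least $\ell\ge2$ for which $m\ge1$ and $2^{3c+k}\beta\le\varepsilon/4$. This $\ell$ is polynomial in $c/\varepsilon$. Let $r=\max\{s/2,\lceil\log_2\ell\rceil\}$.

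STEP 2: *The deck.* A *block* consists of one *sign rank* and, for each colluder, $2r$ *code ranks* of his own. It contains $K=s(6r+1)$ cards.

For each colluder, assign to his $\ell$ possible vertex views distinct $r$-element sets of his code ranks. Assign to $\bot$ a set of $r+s/2$ of his code ranks. A colluder is *well formed with view $v$* in a block if his cards there are exactly:

- one card of each rank in the set assigned to $v$; and
- if $v\ne\bot$, also $s/2$ cards of the sign rank.

He then holds $r+s/2$ cards of the block, whatever $v$ is.

The deck consists of $L=2\cdot4^KL'$ blocks, so it has $N=LK$ cards. Here $L'$ is the least integer with $L'\ge km$ and $(N+1)^3e^{-L'/4}\le\varepsilon/2$. Since $s$ is fixed, $4^K$ is polynomial in $\ell$. So $N$ is polynomial in $c/\varepsilon$.

STEP 3: *The rules.* In the first round no cards are dealt. Player 4 either *declines*, ending the game with payoff $1-2\varepsilon$, or *plays*. If she plays, the whole deck is dealt, $N/4$ cards to each player, and the second round has three parts.

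1. Each of the four players in turn *marks* a set of blocks. The first $km$ blocks marked by all four are *used*, in $k$ groups of $m$.
2. The colluders take turns announcing one bit each, $c$ times around.
3. Player 3 announces $k$ answers.

The colluders *win* if each of them marked exactly the blocks in which he is well formed, and at least one of the following holds:

- fewer than $km$ blocks are marked by all four;
- the triple of views in some used block is not valid;
- all used triples are valid and the answers solve the chain problem on them.

Player 4 receives 0 if the colluders win and 1 otherwise. In every case each colluder receives $(1-u_4)/3$.

These payoffs depend only on ranks and actions. The whole deck is dealt, so each hand is determined by the other three. The ordering condition therefore holds as explained in Section 2.

CLAIM 5.2. *In $\Gamma$ the colluders have a pure profile that wins with probability at least $1-\varepsilon$ against every strategy of player 4 that plays.*

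PROOF OF CLAIM 5.2. The colluders mark truthfully. In each used block, a colluder whose view is not $\bot$ takes the sign $+1$ if he holds the first suit of the sign rank, and $-1$ otherwise. They then run the protocol of Theorem 4.2(a).

Condition on the ranks in all hands, the actual cards of player 4, and all marks. If there are too few blocks, or a used triple is invalid, the colluders have already won. Otherwise each used sign rank is either held entirely by player 4 or split evenly between the two colluders who are present.

Nothing we conditioned on depends on how the suits of a split rank are divided. The first suit is thus equally likely to be with either holder, independently across blocks. So the colluders have signs in the sense of Definition 4.1, and they err with probability at most $16km/\ell^2\le\varepsilon/2$. □

CLAIM 5.3. *Player 4 has a suit-blind strategy $\sigma^*$ that plays and has $w_F(\sigma^*)\ge1-\varepsilon$.*

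PROOF OF CLAIM 5.3. For a valid triple $v$, let $\nu(v)\ge1$ be the number of ways to distribute the cards of one block so that the colluders are well formed with views $v$. Whenever the colluders are all well formed, the ranks left to player 4 determine their views, because each colluder has his own code ranks.

Under $\sigma^*$, player 4 treats the blocks independently. If her ranks in a block are those left over by a valid triple $v$, she marks it with probability $\mu(v)/\nu(v)$. Otherwise she does not mark it.

Fix a pure suit-blind profile of the colluders. They lose whenever one of them marks untruthfully. Making the marks truthful, and keeping their later behavior as a function of hand and history, can therefore only enlarge the event that they win. So assume that the marks are truthful. Every block marked by all four players then has a valid triple.

First suppose that each card goes independently to a uniformly random player. The blocks are then independent. A given block is marked by all four and has the triple $v$ with probability
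$$\nu(v)\,4^{-K}\cdot\frac{\mu(v)}{\nu(v)}=4^{-K}\mu(v). \tag{5}$$
The number of blocks marked by all is thus binomial with mean $2L'$. By the Chernoff bound, it is less than $km$ with probability at most $e^{-L'/4}$.

The true deal is this independent deal conditioned on all four hands having equal size. That is the most likely of at most $(N+1)^3$ vectors of hand sizes, so it has probability at least $(N+1)^{-3}$. In the true deal there are therefore too few blocks with probability at most $\varepsilon/2$.

Now condition on marks that produce $km$ used blocks, and on the locations of all cards of the unused blocks. In the independent deal, (5) shows that the used triples are independent with law $\mu$. Every used block gives each player a fixed number of cards. The hand sizes are thus already determined, and conditioning on their equality changes nothing. The used triples are independent with law $\mu$ in the true deal as well.

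Under this conditioning, the ranks that a colluder holds are a function of his own views. The rest of the game is a protocol for the chain problem without signs, with $3c+k$ bits. By Theorem 4.2(b), it succeeds with probability at most $2^{-k}+2^{3c+k}\beta\le\varepsilon/2$. In total the colluders win with probability at most $\varepsilon$. □

We can now complete the proof of the theorem. Claim 5.3 gives (a). It also shows that playing is strictly better than declining in $\Gamma_F$. Since the colluders observe this choice, every maxmin strategy of $\Gamma_F$ plays with probability one. Claim 5.2 then gives (b), and declining gives (c). □

COROLLARY 5.4. *Delete the first round of this game, and regard the colluders as a team with total payoff $1-u_4$. In $\Gamma$ the team can guarantee $1-\varepsilon$ with pure strategies. In $\Gamma_F$ it cannot guarantee more than $\varepsilon$, even with correlated strategies.*

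PROOF. These are Claims 5.2 and 5.3. □

## 6. RELATED RESEARCH

Games with ordered signals, information filters and *GameShrink* are due to Gilpin and Sandholm [2007]. Waugh et al. [2009] showed that refining a lossy abstraction can produce a weaker strategy, and Kroer and Sandholm [2018] bound the error of equilibria computed in abstracted games. Those results concern unilateral deviations. The abstraction studied here has no error at all in that sense.

Team-maxmin equilibria were introduced by von Stengel and Koller [1997] and studied in extensive form by Celli and Gatti [2018]. Carminati et al. [2022] transform team games into two-player games, partly so that abstraction can be applied. Corollary 5.4 concerns merging cards in the original multi-player game, and does not conflict with their transformation.

The closest game-theoretic work that we know is that of Lehrer et al. [2010]. They compare information structures for players with common interests, and distinguish garblings that shared randomness can implement from garblings that merely convey no information. The fact that a payoff-irrelevant signal can help a team belongs to that line of work. Their setting has general signals and simultaneous moves. We restrict the extra signal to the suits of a shuffled deck and make all actions observable. We also show that the advantage can be nearly total despite a large amount of talk.

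Winkler [1983] and Fischer and Wright [1996] use a deal of cards to hide communication from an opponent. Secrecy plays no part in our construction, since player 4 never moves after the talk begins. Muhammad et al. [2014] and Lin et al. [2020] show that entanglement can help partners in bridge and blackjack. Our colluders need nothing beyond the cards.

Several ingredients come from the study of nonlocality. Three bits that cannot be pairwise opposite form Specker's parable [Liang et al. 2011]. The parity condition in Proposition 3.3 is that of Clauser et al. [1969]. The twisted cycle is the chained Bell inequality of Braunstein and Caves [1990]. Buhrman et al. [2001] and van Dam [2013] showed that nonlocal correlations can save communication. In those works each player chooses what to feed into the correlated resource, whereas a player cannot choose which cards he is dealt.

Raz [2011] showed that two players with shared randomness can win on the order of $\ell^2$ copies of an odd-cycle game of length $\ell$ simultaneously, with constant probability. Lemma 4.3 shows that this effect essentially disappears in our three-player problem, where each coordinate is hidden from at least one player. Hiding coordinates is reminiscent of the repetition scheme of Feige and Kilian [2000]. The Fourier identity at the start of our proof is the one used in linearity testing [Bellare et al. 1996]. Proving a norm inequality one coordinate at a time follows Bonami [1970] and Beckner [1975].

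## 7. CONCLUSIONS AND DISCUSSION

Deleting irrelevant suits preserves Nash equilibria for any number of players. Without late public cards it also preserves the power of every pair against suit-blind opponents, and hence maxmin strategies in three-player games. It does not extend further. One late public card makes it lossy against two colluders. Against three colluders it can turn a guarantee of nearly 1 into one of nearly 0, even when the abstracted colluders talk far more than the real ones need to.

Consequently, no nontrivial worst-case bound against three or more opponents holds for all games with ordered signals on the strength of isomorphic merges alone. A strategy computed in the abstracted game can still be evaluated against opponents who see the original cards. Theorem 5.1 shows that this step cannot in general be skipped.

Our examples use designed payoffs, and the deck in Theorem 5.1 is large. We have not shown that suits give colluders an advantage in any standard form of poker. It remains open how large the loss can be with showdown payoffs, and whether two colluders with late public cards can also cause a nearly total loss.
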